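# A Short Proof of the Complexity Bound for the Stochastic Three Points Method with an Inexact Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Stochastic Three Points method with an oracle whose error is at most an unknown multiple of a requested tolerance. For objectives in $n$ variables with Lipschitz continuous gradient, Grapiglia (2026) proved that $\mathcal{O}\big(n|\ln(\epsilon)|^2\epsilon^{-2}\big)$ oracle calls bring the expected gradient norm below $\epsilon$. His proof establishes a rate of order $\ln(T)/\sqrt{T}$ and then inverts it by a calculus lemma. We give a self-contained proof that needs neither step. Until the target accuracy is reached, the expected descent absorbs the error term of each iteration outside an explicit initial segment, so one summation bounds the number of iterations directly. The resulting bound holds for a wider range of $\epsilon$, and its logarithmic term has the constant $8$ in place of $128$.

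## 1 Introduction

Derivative-free methods minimize a function using only its values. One of the simplest is the Stochastic Three Points (STP) method of Bergou, Gorbunov and Richtárik [1], which keeps the best of the current point and two opposite random perturbations of it. With exact values and stepsizes proportional to $1/\sqrt{k+1}$, it reaches an expected gradient norm of at most $\epsilon$ in $\mathcal{O}(n\epsilon^{-2})$ iterations [1, Theorem 4.1]. The proof uses the monotonicity of the objective values, which can fail when the values are inexact.

Grapiglia [2] introduced an inexact variant, ISTP, and proved an explicit bound of order $n|\ln(\epsilon)|^2\epsilon^{-2}$ for it [2, Theorem 2.5]. Starting from a one-step decrease inequality, he bounds the smallest expected gradient norm among $T$ iterates by a multiple of $\ln(T)/\sqrt{T}$. He then finds an explicit range of $T$ on which $\ln(T)/\sqrt{T}\le b$, by studying two auxiliary functions, and concludes by contradiction. The later analysis of an online two-point method by Robert and Bianchin [4, Theorem 3.4] also passes through a rate of this form. The inversion can be delegated to a textbook lemma such as [5, Lemma A.2], but it remains a step of the argument.

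In this paper, we prove Grapiglia's theorem without producing $\ln(T)$, so that there is nothing to invert. While the expected gradient norm exceeds $\epsilon$, the $j$th iteration gains $2/\sqrt{j}$ and loses at most $R/(2j)$ in suitable units, where $R$ is proportional to $\sqrt{n}/\epsilon$. For $j>R^2$, half of the gain pays for the loss. Only the losses with $j\le R^2$ have to be added up, and their total does not depend on $T$.

The ingredients have precedents. The one-step inequality, which we prove again, is due to [1, Lemma 3.5] for exact values and to [2] for inexact ones. Substituting $\epsilon$ for the gradient norm before summing is done for constant stepsizes in [1, Theorem 4.2]. Setting aside an initial phase in which diminishing stepsizes are too long is familiar from stochastic gradient methods. For example, it appears in [6, Theorem 1], where the phase ends at stepsize $1/L$ and the bound still contains $\ln(T)$. The simplification here comes from letting the end of that phase depend on $\epsilon$.

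Section 2 states the method and gives the complete proof. Section 3 carries the bound over to the steady-state problems studied in [2].

## 2 The Method and its Complexity Analysis

We wish to minimize $f:\mathbb{R}^n\to\mathbb{R}$ under the assumptions of [2]:

**A1.** $f$ attains its minimum at some point $u^*$.

**A2.** $f$ is differentiable and $\|\nabla f(u)-\nabla f(w)\|\le L\|u-w\|$ for all $u,w$, where $L>0$.

**A3.** For some $C>0$, every query $(u,\delta)$ with $\delta>0$ is answered by a value $f_\delta(u)$ with $|f_\delta(u)-f(u)|\le C\delta$.

We use the standard consequence of A2 [3, Lemma 1.2.3] that

$$f(u+v)\le f(u)+\langle\nabla f(u),v\rangle+\frac{L}{2}\|v\|^2\qquad\text{for all }u,v\in\mathbb{R}^n. \tag{1}$$

**Algorithm 1.** ISTP [2]

**Step 0.** Choose $u_0\in\mathbb{R}^n$ and $D,\hat C,\hat L>0$. Set $k:=0$.

**Step 1.** Draw $s_k\sim\mathcal{N}\big(0,\frac1n I\big)$ independently of the past, and put

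$$\alpha_k=\frac{D}{\sqrt{k+1}},\qquad \delta_k=\frac{\hat L}{\hat C}\,\frac{\alpha_k^2}{4}.$$

**Step 2.** Query the oracle with tolerance $\delta_k$ at $u_k$, $u_k+\alpha_ks_k$ and $u_k-\alpha_ks_k$.

**Step 3.** Let $u_{k+1}$ be one of these points with the smallest returned value. Increase $k$ by one and return to Step 1.

As in [2], we write

$$G=1+\frac{C\hat L}{\hat CL},\qquad\text{so that}\qquad 2C\delta_k=(G-1)\frac{L}{2}\alpha_k^2. \tag{2}$$

All expectations below are finite, because $\|u_k-u_0\|\le\sum_{i<k}\alpha_i\|s_i\|$ and, by A2, $f$ and $\nabla f$ grow at most quadratically. We begin with the one-step inequality.

**Lemma 2.1.** *Under A2 and A3, the iterates of Algorithm 1 satisfy*

$$E\big(f(u_{k+1})\big)\le E\big(f(u_k)\big)-\sqrt{\frac{2}{\pi n}}\,\alpha_kE\big(\|\nabla f(u_k)\|\big)+\frac{GL}{2}\alpha_k^2. \tag{3}$$

*Proof.* Step 3 and A3, followed by (1) and (2), give

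$$\begin{aligned}
f(u_{k+1})&\le\min_{\pm}f(u_k\pm\alpha_ks_k)+2C\delta_k\\
&\le f(u_k)-\alpha_k|\langle\nabla f(u_k),s_k\rangle|+\frac{L}{2}\alpha_k^2\big(\|s_k\|^2+G-1\big).
\end{aligned}$$

Given $u_k$, the inner product is a centered Gaussian with standard deviation $\sigma=\|\nabla f(u_k)\|/\sqrt n$, so its absolute value has mean $\sigma\sqrt{2/\pi}$. Since $E(\|s_k\|^2)=1$, taking expectations gives (3). □

For $\epsilon>0$, define

$$T(\epsilon)=\inf\big\{k\ge0:\ E\big(\|\nabla f(u_k)\|\big)\le\epsilon\big\},$$

$$Q=\frac{\sqrt{2\pi n}\,\big(f(u_0)-f(u^*)\big)}{D\epsilon},\qquad R=\frac{\sqrt{2\pi n}\,GLD}{\epsilon}.$$

**Theorem 2.2.** *Under A1–A3, if $0<\epsilon\le\sqrt{2\pi n}\,GLD$, then Algorithm 1 satisfies*

$$T(\epsilon)\le\big(Q+R\ln(2R)\big)^2. \tag{4}$$

*Proof.* Put $q_j=\frac{\sqrt{2\pi n}}{D\epsilon}\big(E(f(u_j))-f(u^*)\big)$, so that $q_0=Q$ and $q_j\ge0$. Let $T$ be any integer with $0\le T\le T(\epsilon)$. For $k<T$ we have $E(\|\nabla f(u_k)\|)>\epsilon$, so (3) with $j=k+1$ yields

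$$q_j\le q_{j-1}-\frac{2}{\sqrt j}+\frac{R}{2j},\qquad j=1,\dots,T. \tag{5}$$

For $j>R^2$, the last term is less than $1/\sqrt j$. Summing (5) therefore gives

$$0\le q_T\le Q-\sum_{j=1}^{T}\frac1{\sqrt j}+\sum_{1\le j\le R^2}\frac{R}{2j}\le Q-\sqrt T+R\Big(\frac12+\ln R\Big), \tag{6}$$

where we used $\sum_{1\le j\le x}1/j\le1+\ln x$ with $x=R^2\ge1$. As $\frac12<\ln2$, we get $\sqrt T\le Q+R\ln(2R)$ for every such $T$. Hence $T(\epsilon)$ is finite and satisfies (4). □

**Remark 2.3.** *Theorem 2.2 contains [2, Theorem 2.5]. That result states that, under A1–A3 and for $0<\epsilon\le(4/e^2)\sqrt{2\pi n}\,GLD$,*

$$T(\epsilon)\le\max\left\{1,\ 8n\pi\left(\frac{f(u_0)-f(u^*)}{D}\right)^2\epsilon^{-2},\ 128n\pi G^2L^2D^2\left[\ln\left(\frac{4\sqrt{2n\pi}\,GLD}{\epsilon}\right)\right]^2\epsilon^{-2}\right\}. \tag{7}$$

*Since $4/e^2<1$, Theorem 2.2 covers these values of $\epsilon$. The right-hand side of (7) equals $\max\{1,\,4Q^2,\,64R^2\ln^2(4R)\}$, whereas (4) gives*

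$$T(\epsilon)\le\max\big\{4Q^2,\ 4R^2\ln^2(2R)\big\}.$$

*Thus (7) holds, even with $8$ in place of $128$. At three queries per iteration, the number of oracle calls is $\mathcal{O}\big(n|\ln(\epsilon)|^2\epsilon^{-2}\big)$.*

**Remark 2.4.** *The same proof handles all remaining values of $\epsilon$. If $\epsilon>\sqrt{2\pi n}\,GLD$, then $R<1$, the second sum in (6) is empty, and $T(\epsilon)\le Q^2$.*

## 3 Application to Model-Free Steady-State Optimization

The application in [2] concerns a system $x_{t+1}=\varphi(x_t,u)$ with state $x_t\in\mathbb{R}^p$, constant input $u\in\mathbb{R}^n$ and cost $F(x,u)$. It assumes:

**A4.** The maps $\varphi(\,\cdot\,,u)$ have a common Lipschitz constant $L_\varphi\in(0,1)$.

**A5.** The functions $F(\,\cdot\,,u)$ have a common Lipschitz constant $L_F>0$.

By A4, each map $\varphi(\,\cdot\,,u)$ has a unique fixed point $x^*(u)$. The objective is $f(u)=F(x^*(u),u)$. To answer a query $(u,\delta)$, one runs the system from its current state until $\|x_{t+1}-x_t\|\le\delta$ and returns $F(x_{t+1},u)$. The run terminates because these differences decay geometrically. With this oracle, Algorithm 1 becomes [2, Algorithm 3], and we obtain a sharper form of [2, Theorem 3.9]. The verification of A3 below is that of [2, Lemmas 3.3 and 3.4].

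**Theorem 3.1.** *Under A1, A2, A4 and A5, Theorem 2.2 holds for Algorithm 1 with this oracle and with $C=L_FL_\varphi/(1-L_\varphi)$.*

*Proof.* When a run stops,

$$\|x_{t+1}-x^*(u)\|\le L_\varphi\|x_t-x^*(u)\|\le L_\varphi\big(\delta+\|x_{t+1}-x^*(u)\|\big).$$

Hence $\|x_{t+1}-x^*(u)\|\le L_\varphi\delta/(1-L_\varphi)$, and A5 gives $|F(x_{t+1},u)-f(u)|\le C\delta$, whatever the initial state of the run. Section 2 uses only this error bound, so it applies even though the answers depend on earlier queries. □

## 4 Conclusion

We derived the complexity bound for ISTP, with a smaller constant, from the one-step inequality and the single summation (6). This summation replaces the best-iterate rate, the inversion lemma and the argument by contradiction in [2]. It also identifies the logarithm in the bound as the harmonic sum of the curvature and oracle errors over the first $\lfloor R^2\rfloor$ iterations.
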